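# Contextual Combinatorial GP Bandits with Informed Group Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A client who states a privacy requirement may know something about how much its data leak. We ask how far the regret guarantee of Elahi et al. (2023) for Gaussian process (GP) bandits with group constraints extends to this case. The prior remains correct and the contexts remain fixed. The only change is that the group thresholds, all set before the first round, may depend on the sampled function.

Let $\gamma$ bound the information gain over $T$ rounds, and let $M$ bound the number of base arms per round. When thresholds are independent of the function, the algorithm TCGP-UCB of Elahi et al. keeps both group regret and cancellation-free super arm regret at $\tilde O(\sqrt{T\gamma})$. We prove that with informed thresholds the minimax rate is
$$\tilde\Theta\big(\min\{M^{1/5}T^{3/5}\gamma^{2/5},\ \gamma\sqrt T,\ T\}\big),$$
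which can be polynomially larger even with two base arms. For their total regret, in which rounds may cancel, the minimax rate is $\tilde\Theta(\min\{M^{1/4}\sqrt{T\gamma},\gamma\sqrt T,T\})$. Finally, informed thresholds can force TCGP-UCB itself into linear regret for every Matérn prior of smoothness $\nu>1$ in dimension at least two.

## 1 Introduction

In a contextual combinatorial bandit, a learner repeatedly sees a collection of base arms with their contexts, selects a subset called a super arm, and observes noisy outcomes of the selected arms. A GP prior on the expected outcomes lets it transfer information between contexts and leads to regret bounds in terms of the information gain (Srinivas et al., 2012; Krause & Ong, 2011).

Elahi et al. (2023) add group constraints to this problem. In their federated learning application, a group is a client, and its threshold is the privacy level it demands. Their algorithm, TCGP-UCB, discards the super arms that miss a threshold even under an upper confidence bound. They prove an $\tilde O(\sqrt{T\gamma})$ regret bound for every fixed sequence of contexts, groups and super arms.

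Their argument treats the thresholds as independent of the unknown function. We call such thresholds *blind*, and thresholds that may depend on the function *informed*. The distinction matters because thresholds decide which arms are observed. Informed clients can therefore give the learner a sample in which every observation is genuine and the sample as a whole is misleading. Moreover, an arm that is wrongly discarded produces no data to correct the mistake. We determine the cost of this effect up to logarithmic factors.

### 1.1 Our contributions

**(i)** We prove lower bounds showing that no learner retains the $\tilde O(\sqrt{T\gamma})$ guarantee under informed thresholds, even if it knows the rule that generates them (Theorem 1). **(ii)** We give an algorithm that matches these bounds and works for every kernel and every threshold rule (Theorem 2 and Corollary 1). **(iii)** We show that TCGP-UCB can have linear regret under a correctly specified Matérn prior, even when its confidence width is multiplied by a small power of $T$ (Theorem 3).

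### 1.2 Related Work

GP semi-bandits with changing action sets are analyzed by Nika et al. (2025) and Sandberg et al. (2025). Like Elahi et al. (2023), they rely on the usual Gaussian posterior. Lower bounds for kernel bandits include those of Scarlett et al. (2017) and the general $\tilde\Omega(\sqrt{T\gamma})$ bound of Ma & Scarlett (2026). Ours exceed that order.

The closest rate is due to Jin (2026). For unconstrained $d$-dimensional linear bandits with $M\le d$ adaptively chosen actions per round and $T\ge d^2$, that work proves the rate $\tilde\Theta(M^{1/4}\sqrt{dT})$. Our rate for total regret has the same form, and the fourth root appeared there first. Here it arises under a correct Gaussian prior, in an environment that never reacts to the learner. We know of no earlier counterpart of the fifth-root rate.

Criteria that forbid cancellation between rounds are studied by Efroni et al. (2020), Xu et al. (2023), Gangrade et al. (2024) and Pandit et al. (2026). The bias caused by sampling locations that depend on a Gaussian field is known as preferential sampling (Diggle et al., 2010).

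We borrow several ideas. The lower bound combines the nearly orthogonal features used for misspecified models (Du et al., 2020; Lattimore et al., 2020) with the one-sided feedback of apple tasting (Helmbold et al., 2000). The $\gamma\sqrt T$ upper bound uses enlarged confidence intervals, as in Bogunovic & Krause (2021). Experts indexed by lists of corrections come from Ben-David et al. (2009). Our bonus for optimistic experts is in the spirit of Zhang (2022) and Chase & Mehalel (2024), and our fixed point for set-valued predictions is in the spirit of Appel & Kosoy (2025). Exponential constraint penalties follow Sinha & Vaze (2024).

**Table 1:** Comparison with the closest work. Logarithms and the caps $\gamma\sqrt T$ and $T$ are omitted.

| Work | Model | Contexts | Thresholds | Signed regret | Cancellation-free regret |
|---|---|---|---|---|---|
| Elahi et al. (2023) | GP | Fixed | Blind | $O(\sqrt{T\gamma})$ | $O(\sqrt{T\gamma})$ |
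| Jin (2026) | Linear | Adaptive | None | $\Theta(M^{1/4}\sqrt{dT})$ | Same |
| This work | GP | Fixed | Informed | $\Theta(M^{1/4}\sqrt{T\gamma})$ | $\Theta(M^{1/5}T^{3/5}\gamma^{2/5})$ |

## 2 Problem Formulation

### 2.1 Base Arms and Base Arm Outcomes

Let $T,M\ge2$. Round $t\le T$ offers a set $\mathcal M_t$ of at most $M$ base arms with contexts $x_{t,m}$. It also offers a family $\mathcal S_t$ of super arms of size at most $K$ and a family $\mathcal G_t$ of disjoint groups of base arms. These sequences are deterministic. We discard base arms that belong to no super arm.

The function $\boldsymbol f=(f_1,f_2)$ is drawn from a known centered two-output GP whose marginal kernels satisfy $k_{jj}(x,x)\le1$. After selecting $S_t\in\mathcal S_t$, the learner observes $\boldsymbol f(x_{t,m})$ plus independent $\mathcal N(0,I_2)$ noise for each $m\in S_t$. We write $f_{t,j}=(f_j(x_{t,m}))_{m\in\mathcal M_t}$.

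### 2.2 Super Arm and Group Rewards

For $y\in\mathbb R^{\mathcal M_t}$, the super arm reward $u(S,y)$ depends on the coordinates in $S$, and the group reward $v_G(G\cap S,y)$ depends on those in $G\cap S$. Both functions are known, nondecreasing, and $B$-Lipschitz in the $\ell_1$ norm, where $B\ge1$. We also assume $|u(S,0)|\le B$.

Each $G\in\mathcal G_t$ has a threshold $\tau_{t,G}\in\mathbb R$, shown at the start of round $t$. A group constrains only the super arms that meet it. The violation of $S$ under $y$ is
$$g_t(S,y)=\sum_{G\in\mathcal G_t:\,G\cap S\ne\emptyset}[\tau_{t,G}-v_G(G\cap S,y)]_+ .$$

**Definition 1.** *An array of informed thresholds $\tau=(\tau_{t,G})$ is any random array such that $(\boldsymbol f,\tau)$ is independent of the observation noise and of the learner's randomness. It is blind if, in addition, $\tau$ is independent of $\boldsymbol f$.*

As in Assumption 6 of Elahi et al., the set $\mathcal S'_t=\{S\in\mathcal S_t:g_t(S,f_{t,2})=0\}$ is assumed to be nonempty.

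### 2.3 Regret

We use exact optimization oracles. Let $S_t^*$ maximize $u(S,f_{t,1})$ over $\mathcal S'_t$, and put $r_t=u(S^*_t,f_{t,1})-u(S_t,f_{t,1})$. For $\zeta\in(0,1)$, the group, super arm and total regrets of Elahi et al. are
$$R_g=\sum_t g_t(S_t,f_{t,2}),\qquad R_s=\sum_t r_t,\qquad R=\zeta R_g+(1-\zeta)R_s .$$
A violating super arm can have $r_t<0$, so we also consider the cancellation-free regret $R_s^+=\sum_t[r_t]_+$. Lemma 5 of Elahi et al. bounds each $r_t$ by a nonnegative quantity. For blind thresholds, their proof therefore gives the same bound for $R^+_s$ as for $R_s$.

### 2.4 The Information Gain

The maximum information gain of the arrivals is
$$\overline\gamma_T=\max_{j\in\{1,2\}}\ \max_{S_1\in\mathcal S_1,\dots,S_T\in\mathcal S_T}\tfrac12\log\det\big(I+k_{jj}(\boldsymbol z,\boldsymbol z)\big),$$
where $\boldsymbol z$ lists the contexts in $S_1,\dots,S_T$. It does not depend on the thresholds. The learner knows a number $\gamma\ge\max\{1,\overline\gamma_T\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $K$, $B$ and $\log(MT/\delta)$, where $\delta$ is the failure probability.

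### 2.5 Motivation

Besides the clients' knowledge of their own data, two features of the original work suggest Definition 1. First, the experiment in Appendix B of Elahi et al. sets the threshold to a percentile of the group rewards, so that threshold depends on $\boldsymbol f$.

Second, their feasibility assumption is restrictive for fixed thresholds. Suppose that $f_{t,2}$ has nonsingular covariance and that every super arm violates a threshold for some outcome vector. By monotonicity, all super arms do so on a common lower orthant, which has positive probability. Almost sure feasibility therefore requires either a super arm that is safe for every outcome vector or thresholds that depend on $\boldsymbol f$.

## 3 Algorithm

Our algorithm, Informed-Threshold GP-UCB (ITGP-UCB), runs many copies of the GP mean recursion. Each copy guesses a short list of places where the recursion needs correcting. The copies are then combined into one index per base arm and output.

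The two outputs are processed separately, so we suppress $j$. Write $k_{jj}(x_{t,m},x_{t',m'})=\langle\phi_{t,m},\phi_{t',m'}\rangle$ with finite-dimensional vectors of norm at most one. The indices depend only on inner products between contexts that have already arrived. Given an accuracy $\Delta>0$ and $\delta\in(0,1)$, set
$$\ell=\log\frac{28MT}{\delta},\quad H=\sqrt{2\ell},\quad \Gamma=30K\gamma\ell,\quad \kappa=\frac1{80KH^2},\quad A=\Delta\sqrt{T/\gamma},$$
$$s=\lfloor\Gamma/A^2\rfloor,\quad N=(4s+2)\ell,\quad \lambda=\frac{T^2\Delta^3}{\gamma^2},\quad \rho=\min\Big\{\frac1{4H},\frac{\lambda N}{MT}\Big\}.$$

**Widths.** Let $\Phi_t$ have rows $\phi_{t,m}^\top$ for $m\in S_t$. Starting from $V_1=W_1=I$, define
$$V_{t+1}=V_t+\Phi_t^\top\Phi_t,\qquad W_{t+1}=W_t+\bar\phi_t\bar\phi_t^\top,$$
where $\bar\phi_t$ is the vector $\phi_{t,m}$, $m\in\mathcal M_t$, with the largest $W_t^{-1}$-norm. Put
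$$\sigma_{t,m}=\|\phi_{t,m}\|_{V_t^{-1}},\qquad \epsilon_t=H\|\bar\phi_t\|_{W_t^{-1}},\qquad w_{t,m}=A\sigma_{t,m}+\epsilon_t .$$

**Experts.** An expert $e\in\mathcal E$ is a list of at most $s$ triples $(t,m,\pm)$, with repetitions allowed. Thus $\log|\mathcal E|\le s\log(2MT+1)\le2s\ell$. Its state $\theta^e$ starts at zero.

At the start of round $t$, each listed triple $(t,m,\pm)$ adds the *correction* $\pm AV_t^{-1}\phi_{t,m}/\sigma_{t,m}$ to $\theta^e$. A triple for which this is undefined does nothing. The expert then predicts the interval $J^e_{t,m}$ whose endpoints are $\langle\theta^e,\phi_{t,m}\rangle\pm w_{t,m}$, clipped to $[-H,H]$. After the outcome vector $y_t$ is observed, it updates
$$\theta^e\leftarrow V_{t+1}^{-1}(V_t\theta^e+\Phi_t^\top y_t).\tag{1}$$

**Indices.** The experts have weights $\omega^e_t$, initially $1/|\mathcal E|$. Let $\mathbb E_e$ denote the average under the normalized weights. Let $\mu_{t,m}$ be the smallest point of $[-H,H]$ at which
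$$d^e_{t,m}=\operatorname{proj}_{J^e_{t,m}}(\mu_{t,m})-\mu_{t,m}\quad\text{satisfies}\quad\mathbb E_e d^e_{t,m}=0 .$$
It exists by the intermediate value theorem. Define
$$q_{t,m}=\mathbb E_e(d^e_{t,m})^2,\qquad i_t(m)=\mu_{t,m}+\lambda q_{t,m}+2w_{t,m},\qquad h^e_t=\max_{m\in\mathcal M_t}[d^e_{t,m}-\lambda q_{t,m}]_+ .$$
With $d^e_t$ and $\mu_t$ denoting the vectors of coordinates in $S_t$, the weights are updated by
$$\omega^e_{t+1}=\omega^e_t\exp\Big(\kappa\langle d^e_t,y_t-\mu_t\rangle-\frac\kappa2\|d^e_t\|^2+\rho h^e_t\Big).\tag{2}$$
The last term favors experts who claim that some index is too low, whether or not that arm is selected.

> **Algorithm 1: ITGP-UCB**
>
> Input: $T,M,K,\gamma,\delta,\Delta$, and a choice of rule. Rule II also takes $Y>0$ and starts with $\Lambda_1=1$.
>
> For $t=1,\dots,T$:
> 1. Observe the base arms, contexts, groups, super arms and thresholds.
> 2. Compute the index vectors $i_{t,1}$ and $i_{t,2}$ for the two outputs.
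> 3. Select $S_t\in\mathcal S_t$ by the chosen rule.
>    - *Rule I:* maximize $u(S,i_{t,1})$ among the minimizers of $g_t(S,i_{t,2}+\Delta\mathbf 1)$.
>    - *Rule II:* maximize $u(S,i_{t,1})-\Lambda_tg_t(S,i_{t,2})$, and set $\Lambda_{t+1}=\Lambda_t(1+g_t(S_t,i_{t,2})/Y)$.
> 4. Observe the outcomes and apply (1) and (2) to each output.

## 4 Theoretical Analysis

We begin with the lower bound. All proofs are in Appendix B.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that $\gamma\le T$ and $\gamma':=\gamma/(16\log T)^2\ge1$. Let*
$$\sqrt{\gamma'/T}\le\Delta\le\min\{1,\gamma'/\sqrt T\},\qquad Q=\min\Big\{T,\frac{M\gamma'^2}{T\Delta^4}\Big\}.$$
*Each of the following holds for some instance with informed thresholds, $K=B=1$, at most $M$ base arms per round, and $\overline\gamma_T\le\gamma$.*

*(a) Every learner has $\mathbb E R_g\ge c\Delta T$ or $\mathbb ER_s^+\ge cQ$.*

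*(b) For a given $\zeta\in(0,1)$, every learner has $\mathbb ER\ge c\,\zeta(1-\zeta)\Delta Q$.*

*This is true even if the learner knows the threshold rule and sees all thresholds in advance.*

The next result gives the corresponding upper bounds.

**Theorem 2.** *Let $(M\gamma^2/T^2)^{1/4}\le\Delta\le\min\{1,\gamma/\sqrt T\}$. On every instance with informed thresholds, each of the following holds with probability at least $1-\delta$.*

*(a) ITGP-UCB with Rule I has*
$$R_g=\tilde O(\Delta T),\qquad R_s^+=\tilde O\Big(\Delta T+\frac{M\gamma^2}{T\Delta^4}\Big).$$

*(b) ITGP-UCB with Rule II, with $Y$ chosen as in Appendix B.3, has $\max\{R_g,R_s\}=\tilde O(\Delta T)$.*

**Remark 1.** When the second term in (a) dominates, the two theorems identify the trade-off between the regrets. Up to logarithms, it is $R_s^+R_g^4\asymp MT^3\gamma^2$.

Optimizing $\Delta$ gives the minimax rates.

**Corollary 1.** *Fix $K$, $B$ and $\zeta\in(0,1)$, and let $(16\log T)^2\le\gamma\le T$. Take the infimum over learners and the supremum over instances with informed thresholds and $\overline\gamma_T\le\gamma$. Then*
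$$\inf\sup\mathbb E[R_g+R^+_s]=\tilde\Theta\big(\min\{M^{1/5}T^{3/5}\gamma^{2/5},\gamma\sqrt T,T\}\big),$$
$$\inf\sup\mathbb ER=\tilde\Theta\big(\min\{M^{1/4}\sqrt{T\gamma},\gamma\sqrt T,T\}\big).$$

For example, take $M=2$ and $\gamma=T^{1/6}$. Blind thresholds allow $R_g+R_s^+=\tilde O(T^{7/12})$, whereas the minimax rate with informed thresholds is $\tilde\Theta(T^{2/3})$.

The instances in Theorem 1 use a linear kernel whose dimension grows with $T$. TCGP-UCB already fails for a standard kernel in the plane. Recall that it tests the constraints with the posterior mean of $f_2$ plus $\sqrt{\beta_t}/\zeta$ posterior standard deviations, where $\beta_t=2\log(M\pi^2t^2/3\delta)$.

**Theorem 3.** *Let $D\ge2$ and $\nu>1$. Let $f_1,f_2$ be independent unit-variance Matérn-$\nu$ processes on $[-1,1]^D$. There are $c_\nu>0$ and, for each $T$, an instance with informed thresholds, $M=2$ and $K=B=1$, on which TCGP-UCB satisfies*
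$$\mathbb P(R_s\ge T/5)\to1\qquad\text{as }T\to\infty .$$
*The same holds if $\sqrt{\beta_t}/\zeta$ is replaced by any multipliers in $[0,T^{c_\nu}]$.*

**Remark 2.** In this example, clients participate only near a level curve of $f_2$. The curve is rough enough that a function of bounded kernel norm can nearly vanish along it only if it is also nearly flat across it. The GP formulas therefore report, with high confidence, that $f_2$ is flat there, although its gradient is nonzero.

## 5 Conclusion

The $\tilde O(\sqrt{T\gamma})$ guarantee for GP bandits with group constraints depends on the thresholds being blind. We found the rates that replace it when they are informed, both with and without cancellation. These rates are worst-case over kernels and arrivals with a given information gain, and a particular kernel may admit better ones. We have not optimized the dependence on $K$. ITGP-UCB may use exponentially many experts, and we do not give an efficient implementation.

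## A Table of Notation

| Symbol | Meaning |
|---|---|
| $\tau_{t,G}$ | Threshold of group $G$ in round $t$ |
| $g_t(S,y)$ | Violation of super arm $S$ under outcomes $y$ |
| $r_t$ | Signed super arm regret in round $t$ |
| $\gamma$ | Upper bound on the information gain |
| $J^e_{t,m}$ | Interval predicted by expert $e$ |
| $w_{t,m}$ | Half-width of that interval before clipping |
| $i_{t,j}$ | Index vector for output $j$ |
| $D_{t,j}$, $U_{t,j}$ | Index deficit and excess, defined before Lemma 4 |

Symbols introduced in Appendices B.2 and B.5 are local to those proofs.

## B Proofs

### B.1 Auxiliary Proofs

Fix one output and write $f_t(m)$ for its value at $x_{t,m}$. On an enlarged probability space if necessary, $f_t(m)=\langle\theta,\phi_{t,m}\rangle$ with $\theta\sim\mathcal N(0,I)$, and $(\theta,\boldsymbol f,\tau)$ is independent of the noise. Put $\Sigma_t=\Phi_tV_t^{-1}\Phi_t^\top$. Lemmas 1–3 hold for every $A\ge1$ and every selection rule.

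**Lemma 1.** *We have $\log\det W_{T+1}\le2\gamma$ and $\sum_t\log\det(I+\Sigma_t)\le2\gamma$. Moreover,*
$$\sum_t\epsilon_t^2\le8\ell\gamma,\qquad\sum_t\sum_{m\in S_t}w_{t,m}=\tilde O(A\sqrt{T\gamma}).$$

*Proof.* Each $\bar\phi_t$ belongs to a super arm of round $t$, and adding observations increases the determinant. This gives the first bound. The second follows from $\sum_t\log\det(I+\Sigma_t)=\log\det V_{T+1}$.

Since $z\le2\log(1+z)$ on $[0,1]$, we have $\sum_t\|\bar\phi_t\|^2_{W_t^{-1}}\le2\log\det W_{T+1}\le4\gamma$, which gives the third bound. Likewise, $\sigma_{t,m}^2\le2\log\det(I+\Sigma_t)$ for $m\in S_t$, so $\sum_t\sum_{m\in S_t}\sigma^2_{t,m}\le4K\gamma$. Cauchy–Schwarz gives the last bound. ∎

The next lemma concerns the sampled function alone, so the thresholds cannot affect it.

**Lemma 2.** *Let $W=W_{T+1}$ and $\vartheta=(I-W^{-1})\theta$. With probability at least $1-3\delta/14$, we have $\|\vartheta\|^2\le8\gamma\ell$ and, for all $t$ and $m$,*
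$$|f_t(m)|\le H,\qquad|f_t(m)-\langle\vartheta,\phi_{t,m}\rangle|\le\epsilon_t .$$

*Proof.* The difference in the last inequality is a centered Gaussian with variance
$$\phi_{t,m}^\top W^{-2}\phi_{t,m}\le\phi_{t,m}^\top W_t^{-1}\phi_{t,m}\le\epsilon_t^2/H^2 .$$
Each of the two displayed families of inequalities therefore fails with probability at most $2MTe^{-\ell}=\delta/14$.

Also, $\mathbb E\|\vartheta\|^2\le\operatorname{tr}(I-W^{-1})\le\log\det W\le2\gamma$. Since $\|\vartheta\|$ is a 1-Lipschitz function of $\theta$, Gaussian concentration gives $\|\vartheta\|\le\sqrt{2\gamma}+\sqrt{2\ell}$ except with probability $e^{-\ell}$. ∎

From now on, condition on $(\theta,\boldsymbol f,\tau)$ in the event of Lemma 2. The noise vector $\eta_t$ on $S_t$ is still standard Gaussian given the past.

**Lemma 3.** *With conditional probability at least $1-2\delta/14$, some expert $e^*$ satisfies $f_t(m)\in J^{e^*}_{t,m}$ for all $t$ and $m$.*

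*Proof.* Consider a state $\theta^*$ that starts at zero and follows (1). At the start of each round, as long as some $m$ has $|\langle\vartheta-\theta^*,\phi_{t,m}\rangle|>A\sigma_{t,m}$, apply the correction at $m$ with the sign of this inner product. Each correction changes the potential $\|\vartheta-\theta^*\|^2_{V_t}$ by
$$A^2-2A|\langle\vartheta-\theta^*,\phi_{t,m}\rangle|/\sigma_{t,m}<-A^2 .$$
So the corrections in each round stop. By Lemma 2, the resulting intervals contain all the values $f_t(m)$. It remains to show that there are at most $s$ corrections in total.

Let $\theta^{**}$ be the result of applying (1) to $\theta^*$. Completing the square gives
$$\|\vartheta-\theta^{**}\|^2_{V_{t+1}}-\|\vartheta-\theta^*\|^2_{V_t}=\|y_t-\Phi_t\vartheta\|^2-\|y_t-\Phi_t\theta^*\|^2_{(I+\Sigma_t)^{-1}} .$$
Write $y_t-\Phi_t\vartheta=b_t+\eta_t$ and $y_t-\Phi_t\theta^*=a_t+\eta_t$. The vectors $a_t,b_t$ are determined by the past, and $\|b_t\|^2\le K\epsilon_t^2$. The increment above equals $X_t+X'_t+\log\det(I+\Sigma_t)+2\|b_t\|^2$, where
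$$X_t=\|\eta_t\|^2-\|a_t+\eta_t\|^2_{(I+\Sigma_t)^{-1}}-\log\det(I+\Sigma_t),\qquad X'_t=2\langle b_t,\eta_t\rangle-\|b_t\|^2 .$$

Both $e^{X_t/2}$ and $e^{X'_t/2}$ are Gaussian likelihood ratios with conditional mean one. By Markov's inequality, $\sum_tX_t\le2\ell$ and $\sum_tX'_t\le2\ell$ except with probability $2e^{-\ell}$. The initial potential plus all the increments is then at most
$$8\gamma\ell+4\ell+2\gamma+16K\ell\gamma\le\Gamma .$$
The final potential is nonnegative, so there are at most $\lfloor\Gamma/A^2\rfloor=s$ corrections. Their list is the required expert. ∎

Define the deficit and the excess of the indices by
$$D_t=\max_{m\in\mathcal M_t}[f_t(m)-i_t(m)]_+,\qquad U_t=\sum_{m\in S_t}[i_t(m)-f_t(m)]_+ .$$

**Lemma 4.** *Let $\sqrt{\gamma/T}\le\Delta\le\min\{1,\gamma/\sqrt T\}$. With unconditional probability at least $1-\delta/2$, the conclusions of Lemmas 2 and 3 hold and*
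$$\sum_tU_t=\tilde O(\Delta T),\qquad\sum_tD_t=\tilde O\Big(\frac{M\gamma^2}{T\Delta^3}\Big).$$

*Proof.* We first bound the total weight $\Omega_t=\sum_e\omega_t^e$. Let $a=(f_t(m)-\mu_{t,m})_{m\in S_t}$, $L=4KH^2$ and $Q_t=\sum_{m\in S_t}q_{t,m}$. Then $\|a\|^2\le L$, $\|d^e_t\|^2\le L$, $\kappa L=1/20$ and $\rho h^e_t\le1/2$. Averaging (2) over $\eta_t$ gives
$$\mathbb E[\Omega_{t+1}/\Omega_t\mid\text{past}]=\mathbb E_e\exp(Z^e),\qquad Z^e=\kappa\langle d^e_t,a\rangle-\tfrac{\kappa(1-\kappa)}2\|d^e_t\|^2+\rho h^e_t .$$
Here $|Z^e|\le1$ and $(Z^e)^2\le\frac92\kappa^2L\|d^e_t\|^2+\rho h^e_t$.

For $z>0$ we have $[d-z]_+\le d^2/(4z)$, and coordinates with $q_{t,m}=0$ contribute nothing to $h^e_t$. Hence $\mathbb E_eh^e_t\le M/(4\lambda)$. Using $\mathbb E_ed^e_t=0$ and $\exp(z)\le1+z+z^2$ for $|z|\le1$, we obtain
$$\mathbb E_e\exp(Z^e)\le\exp\Big(-\frac\kappa4Q_t+\frac{\rho M}{2\lambda}\Big).$$
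By Markov's inequality and $\rho MT/\lambda\le N$, except with probability $e^{-\ell}$,
$$\log\Omega_{T+1}\le-\frac\kappa4\sum_tQ_t+\frac N2+\ell .\tag{3}$$

Next we bound the weight of $e^*$ from below. This expert depends on the noise, so we use a union bound over $\mathcal E$. Except with probability $e^{-\ell}$, every expert satisfies
$$\kappa\sum_t\langle d^e_t,\eta_t\rangle\ge-\frac{\kappa^2}2\sum_t\|d^e_t\|^2-\log|\mathcal E|-\ell .$$
Mark the quantities of $e^*$ with a star. Since $f_t(m)\in J^*_{t,m}$, the definition of the projection gives
$$d^*_{t,m}(f_t(m)-\mu_{t,m})\ge(d^*_{t,m})^2,\qquad|f_t(m)-\mu_{t,m}-d^*_{t,m}|\le2w_{t,m}.\tag{4}$$
The first inequality and (2) yield
$$\log\omega^*_{T+1}\ge\frac\kappa4\sum_t\|d^*_t\|^2+\rho\sum_th^*_t-2\log|\mathcal E|-\ell .$$
Comparing this with (3), and using $2\log|\mathcal E|+2\ell\le N$, we get
$$\frac\kappa4\sum_t\big(Q_t+\|d^*_t\|^2\big)+\rho\sum_th^*_t\le\frac{3N}2 .\tag{5}$$

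The second inequality in (4) gives $D_t\le h^*_t$ and $U_t\le\lambda Q_t+\|d^*_t\|_1+4\sum_{m\in S_t}w_{t,m}$. By (5), Lemma 1 and Cauchy–Schwarz,
$$\sum_tD_t=\tilde O(N+MT/\lambda),\qquad\sum_tU_t=\tilde O\big(\lambda N+\sqrt{TN}+A\sqrt{T\gamma}\big).$$
The range of $\Delta$ implies $1\le A^2\le\gamma$. Hence $N=\tilde O(\gamma/A^2)=\tilde O(\gamma^2/(T\Delta^2))$, and also $N=\tilde O(\gamma)$. Substituting $A$ and $\lambda$ proves the two bounds. The failure probabilities sum to at most $7\delta/14$. ∎

### B.2 Proof of Theorem 1

**Parameters.** Put
$$s=\Big\lfloor\frac{\gamma'^2}{T\Delta^2}\Big\rfloor,\quad X=\frac{T\Delta^2}s,\quad m=\min\{M-1,\lfloor X\rfloor\},\quad q=\lfloor X/m\rfloor,\quad n=\Big\lfloor\frac T{sq}\Big\rfloor .$$
The hypotheses give $T>10^4$, $1\le s\le\gamma'$ and $1\le X\le2T^2\Delta^4/\gamma'^2$. We have $X/2\le qm\le X$, and either $q=1$ or $q\le2X/M$. It follows that
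$$n\ge\max\Big\{m,\frac m{2\Delta^2}\Big\},\qquad\frac T2\le sqn\le T,\qquad sqm\ge\frac{T\Delta^2}2,\qquad\frac Tq\ge\max\Big\{1,\frac Q4\Big\}.\tag{6}$$
Also put
$$d=\lfloor\gamma/\log T\rfloor\ge128\gamma'\log T,\qquad\Delta_0=\Delta/100,\qquad\epsilon=\frac{\Delta_0}4\sqrt{s/\gamma'} .$$
Then $\epsilon\le\Delta_0/4$ and $T\epsilon^2\le\gamma$.

**Items and features.** There are $s$ blocks. Each block has $q$ menus, and each menu has $m$ items, so there are at most $T$ items. Independently in each block, mark nothing with probability $1/2$, and otherwise mark one uniformly random item. Let $z_a\in\{0,1\}$ indicate whether item $a$ is marked.

Give each item a unit vector $\phi_a\in\{\pm d^{-1/2}\}^d$, and let
$$b_a=\sum_{a'\ne a}z_{a'}\langle\phi_a,\phi_{a'}\rangle .$$
Call $z$ *regular* if $\Delta_0|b_a|\le\epsilon$ for all $a$. If the vectors are independent and uniform, then given $z$ and $\phi_a$, the variable $d\,b_a$ is a sum of at most $sd$ independent signs. Hoeffding's inequality gives
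$$\mathbb P(\Delta_0|b_a|>\epsilon)\le2e^{-d/(32\gamma')}\le2T^{-4}.$$
We may therefore fix the vectors so that $z$ is regular with probability at least $1-2T^{-3}$.

**Arms and prior.** Each menu is offered in $n$ rounds, in a fixed order. Each offered item is a base arm that forms its own group, with $v_G$ the identity. Selecting it gives a constant super arm reward $\rho\in(0,1]$. Every round also offers an ungrouped *safe* arm with context $0$ and reward $0$. Leftover rounds offer only the safe arm. The super arms are the singletons.

Let $f_1\equiv0$. Let $f_2$ have the linear kernel on the unit ball of $\mathbb R^{d+mT}$, with coefficient vector $(\theta,\xi)\sim\mathcal N(0,I)$ independent of $z$. Item $a$ in round $t$ has context $(\phi_a/\sqrt2,\epsilon e_{t,a})$, where the $e_{t,a}$ are distinct coordinate vectors. Thus
$$f_2(x_{t,a})=\langle\theta,\phi_a\rangle/\sqrt2+\epsilon\xi_{t,a}.$$
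The Gram matrix of any sequence of selections is at most $\epsilon^2I$ plus a positive semidefinite matrix of rank at most $d$ and trace at most $T/2$. Hence $2\overline\gamma_T\le T\epsilon^2+d\log T\le2\gamma$.

**Thresholds.** Define
$$\theta'=\theta-\sqrt2\Delta_0\sum_az_a\phi_a,\qquad\omega_{t,a}=\xi_{t,a}+\Delta_0b_a/\epsilon .$$
Then
$$f_2(x_{t,a})=\langle\theta',\phi_a\rangle/\sqrt2+\Delta_0z_a+\epsilon\omega_{t,a}.\tag{7}$$
Let $\varphi$ be the standard normal density. If $z$ is regular, each offered item is independently *open* with probability
$$\mathbf 1\{|\omega_{t,a}|\le1\}\,\varphi(2)/\varphi(\xi_{t,a}).$$
This is at most one, because $|\omega_{t,a}|\le1$ implies $|\xi_{t,a}|\le2$. If $z$ is not regular, no item is open. An open item has threshold $\langle\theta',\phi_a\rangle/\sqrt2+\Delta_0/2$. Every other item is *closed* and has threshold $T^4$.

This rule removes all trace of $b_a$ from the open items. Given $\theta$ and a regular $z$,
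$$\mathbb P(\text{open},\ \omega_{t,a}\in d\omega)=\varphi(2)\mathbf 1\{|\omega|\le1\}\,d\omega .$$
So items are open independently with probability $p_0=2\varphi(2)>0.1$. Given which items are open, their values $\omega_{t,a}$ are independent and uniform on $[-1,1]$.

**Regret in terms of counts.** By (7), an open marked item satisfies its threshold, and an open unmarked item misses it by at least $\Delta_0/4$. Let $F$ count the selections of open unmarked items. Let $Z$ count the rounds in which a marked item is open and the safe arm is selected. Let $\mathcal O$ be the event that a closed item is ever selected. Then
$$R_g\ge\Delta_0F/4,\qquad R^+_s\ge\rho Z,\qquad R_s\ge\rho(Z-F-T\mathbf 1_{\mathcal O}).\tag{8}$$
We take $\rho=1$ for part (a) and $\rho=\zeta\Delta_0/8$ for part (b).

Suppose first that $\mathbb P(\mathcal O)\ge T^{-2}$. Since $\mathbb E\max_{t,a}|f_2(x_{t,a})|\le\sqrt{mT}\le T$, we have $\mathbb ER_g\ge T^2-T$. Together with $R_s\ge-\rho T$, this proves both parts. So assume $\mathbb P(\mathcal O)<T^{-2}$.

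**A reference experiment.** Modify the learner so that, when it is first about to select a closed item, it switches to the safe arm for good. Reveal to it, before round one, the vector $\theta'$ and which items are open. These determine all thresholds.

For regular $z$, its observations are equivalent to those of the following experiment:

- The vector $\theta'$ has law $\mathcal N(-\sqrt2\Delta_0\sum_az_a\phi_a,I)$.
- Items are open independently with probability $p_0$.
- Selecting an open item $a$ returns $\Delta_0z_a+\epsilon\omega+\eta$, with fresh $\omega\sim\mathrm{Unif}[-1,1]$ and $\eta\sim\mathcal N(0,1)$.

Define this reference experiment for every $z$, regular or not. Passing to it changes each of $\mathbb EF$ and $\mathbb EZ$ by at most $T(T^{-2}+2T^{-3})\le2/T$.

In the reference experiment, fix an item $a$. Let $\mathbb P_a$ be the law given that $a$ is marked, and let $\mathbb P_{0,a}$ be the law given that its block has no mark. Let $N_a$ count the selections of $a$, and let $C_a\le n$ count the selections of all items in its menu.

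Condition on the marks in the other blocks and apply the chain rule for relative entropy. The vector $\theta'$ contributes $\Delta_0^2$. Each selection of $a$ contributes at most $\Delta_0^2/2$, because adding the independent variable $\epsilon\omega$ cannot increase relative entropy. Nothing else contributes. Pinsker's inequality therefore gives
$$\mathbb E_aC_a\le\mathbb E_{0,a}C_a+\frac{n\Delta_0}2\sqrt{2+\mathbb E_{0,a}N_a}.\tag{9}$$
Let $\bar N$ be the average of $\mathbb E_{0,a}N_a$ over all items. The average of $\mathbb E_{0,a}C_a$ is then $m\bar N$.

*Case 1: $\bar N\ge1/(100\Delta^2)$.* Each block is unmarked with probability $1/2$, so (6) gives $\mathbb EF\ge sqm\bar N/2\ge T/400$.

*Case 2: $\bar N<1/(100\Delta^2)$.* By (6), (9) and Jensen's inequality, the average of $\mathbb E_aC_a$ is at most $0.02n+0.01n$. A marked item is open in $p_0n>0.1n$ rounds in expectation. Hence $\mathbb EZ\ge\frac s2\cdot0.07n\ge0.0175\,T/q$.

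**Conclusion.** In the original experiment it follows that
$$\mathbb EF\ge T/500\qquad\text{or}\qquad\mathbb EZ\ge T/(100q).$$
Part (a) follows from (6) and (8). For part (b), (8) gives $\zeta R_g\ge2\rho F$, and hence $R\ge(1-\zeta)\rho(F+Z-T\mathbf 1_{\mathcal O})$. Therefore
$$\mathbb ER\ge(1-\zeta)\rho\,\frac T{1000q}\ge c\,\zeta(1-\zeta)\Delta Q .\qquad∎$$

### B.3 Proof of Theorem 2

Apply Lemma 4 to both outputs and restore the subscript $j$. With probability at least $1-\delta$, both conclusions hold. Since $\Delta^4\ge M\gamma^2/T^2$, both $\sum_tU_{t,j}$ and $\sum_tD_{t,j}$ are $\tilde O(\Delta T)$. Also $|r_t|\le2B(1+KH)$.

Comparing $y$ and $y'$ with their coordinatewise maximum, and using that the groups are disjoint, gives
$$\max\{u(S,y)-u(S,y'),\ g_t(S,y')-g_t(S,y)\}\le B\sum_{m\in S}[y_m-y'_m]_+ .\tag{10}$$

**(a)** By (10), the choice of $S_t$, and $g_t(S^*_t,f_{t,2})=0$,
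$$g_t(S_t,f_{t,2})\le g_t(S_t^*,i_{t,2}+\Delta\mathbf 1)+B(U_{t,2}+K\Delta)\le B(KD_{t,2}+U_{t,2}+K\Delta).\tag{11}$$
Summing over $t$ bounds $R_g$.

If $D_{t,2}\le\Delta$, then $g_t(S_t^*,i_{t,2}+\Delta\mathbf 1)=0$, so $S_t^*$ is among the minimizers in Rule I. In that case (10) gives $r_t\le B(KD_{t,1}+U_{t,1})$. The number of other rounds is at most $\sum_tD_{t,2}/\Delta=\tilde O(M\gamma^2/(T\Delta^4))$, and each costs at most $2B(1+KH)$. This bounds $R^+_s$.

**(b)** Using the bounds in Lemma 4, choose a deterministic $Y=\tilde O(\Delta T)$ such that $Y\ge2B(1+KH)$ and, on the event above,
$$B\sum_t(KD_{t,j}+U_{t,j})\le Y/2\qquad(j=1,2).$$
Write $\hat g_t=g_t(S_t,i_{t,2})$. Comparing $S_t$ with $S_t^*$ in Rule II and applying (10) gives
$$r_t+\Lambda_t\hat g_t\le B(KD_{t,1}+U_{t,1})+\Lambda_tBKD_{t,2}.\tag{12}$$
The sequence $\Lambda_t$ is nondecreasing, and $\Lambda_t\hat g_t=Y(\Lambda_{t+1}-\Lambda_t)$. Summing (12) therefore gives
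$$R_s+Y\Lambda_{T+1}/2\le3Y/2 .$$
Thus $R_s\le Y$. Since $R_s\ge-YT$, we also have $\Lambda_{T+1}\le2T+3$.

Inequality (12) and $\Lambda_t\ge1$ show that $\hat g_t\le2Y$. As $z\le2\log(1+z)$ on $[0,2]$, it follows that $\sum_t\hat g_t\le2Y\log(2T+3)$. Finally, (10) gives $R_g\le\sum_t\hat g_t+Y/2$. ∎

### B.4 Proof of Corollary 1

For $p\in\{4,5\}$, let
$$\Delta_p(\gamma)=\min\{(M\gamma^2/T^2)^{1/p},\gamma/\sqrt T,1\}.$$
The two claimed rates are $T\Delta_5(\gamma)$ and $T\Delta_4(\gamma)$.

For the lower bounds, use Theorem 1 with $\Delta=\Delta_p(\gamma')$. This value is admissible, is at least $\Delta_p(\gamma)/(16\log T)^2$, and gives $Q\ge T\Delta^{p-4}$. Apply part (a) for $p=5$ and part (b) for $p=4$.

For the upper bounds, consider which term attains the minimum in $\Delta_p(\gamma)$.

- *First term.* Apply Theorem 2 with $\Delta=\Delta_p(\gamma)$, using Rule I for $p=5$ and Rule II for $p=4$.
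- *Second term.* Take $A=\sqrt{2\Gamma}$, so that there is only one expert, and use the upper endpoints of its intervals as indices. Lemmas 1–3 give $D_{t,j}=0$ and $\sum_tU_{t,j}=\tilde O(\gamma\sqrt T)$. The argument in B.3(a) then applies to Rule I with no shift.
- *Third term.* Do the same with the constant index $H$, for which $\sum_tU_{t,j}=\tilde O(T)$.

It remains to pass to expectations. All the indices are $\tilde O(T)$ in absolute value, since $\lambda\le T$ in the first case and they lie in $[-H,H]$ otherwise. Inequalities (10)–(12) hold on every outcome. So every regret is at most $\tilde O(T^2)(1+\max_{t,m,j}|f_j(x_{t,m})|)$ in absolute value. With $\delta=T^{-4}$, Cauchy–Schwarz shows that the failure event contributes $\tilde O(1)$. ∎

### B.5 Proof of Theorem 3

All contexts will lie in one coordinate plane. The kernel restricted to that plane is again Matérn-$\nu$, so we may take $D=2$. Write $f=f_2$, and let $\mathcal H$ be the reproducing kernel Hilbert space of its kernel $k$ on $\mathbb R^2$. Fix $0<\alpha<\min\{1,\nu-1\}$. The constants $c,C$ depend only on the kernel and on $\alpha$. We use three standard facts.

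**Fact 1.** The space $\mathcal H$ is the Sobolev space $H^{\nu+1}(\mathbb R^2)$ with an equivalent norm (Kanagawa et al., 2018). By Sobolev embedding, $\|\phi\|_{C^{1,\alpha}}\le C\|\phi\|_{\mathcal H}$. Since $\nu>1$, the process $f$ has continuously differentiable paths (Da Costa et al., 2023). Its gradient at $0$ is a nondegenerate Gaussian vector.

**Fact 2.** For each $r\times2r$ rectangle $Q$ and $\phi\in\mathcal H$, some polynomial $P$ of degree less than $\nu+1$ satisfies
$$\sup_Q|\phi-P|\le Cr^\nu|\phi|_{\nu+1,Q}.$$
Here $|\cdot|_{\nu+1,Q}$ is the top-order Sobolev–Slobodeckij seminorm. This is the Bramble–Hilbert lemma, including its fractional form (Dupont & Scott, 1980), combined with Sobolev embedding and scaling. Over rectangles with disjoint interiors, $\sum_Q|\phi|^2_{\nu+1,Q}\le C\|\phi\|^2_{\mathcal H}$.

**Fact 3.** If $x$ is at distance at least $\varrho\in(0,1]$ from a finite set $E$, then $\operatorname{Var}(f(x)\mid f|_E)\ge c\varrho^{2\nu}$. Indeed, the conditional standard deviation equals $\sup\{\phi(x):\|\phi\|_{\mathcal H}\le1,\ \phi|_E=0\}$. A smooth bump of height one and radius $\varrho$ has norm at most $C\varrho^{-\nu}$.

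The following lemma makes Remark 2 precise.

**Lemma 5.** *Let $h=r^{1/4}$. With probability tending to one as $r\to0$, there are a set $Z\subset[-1,1]^2$ and a point $x^\star\in\{(\pm h,0),(0,\pm h)\}$, both determined by $f$, such that:*

1. *$|Z|\le C/r$, and $f=f(0)$ on $Z$;*
2. *$f(x^\star)\ge f(0)+h\|\nabla f(0)\|_\infty/2$;*
3. *every $\phi$ with $\|\phi\|_{\mathcal H}\le1$ and $\max_Z|\phi|\le r^{\nu+1/2}$ satisfies $|\phi(x^\star)|\le Ch^{1+\alpha}$.*

*Proof.* Almost surely $|\partial_1f(0)|\ne|\partial_2f(0)|$. By symmetry, consider the case $|\partial_2f(0)|>|\partial_1f(0)|$. For small $r$, the implicit function theorem gives a function $\psi$ on $[0,h]$ with $\psi(0)=0$, $|\psi'|\le1$ and $f(t,\psi(t))=f(0)$. Also, one of the points $(0,\pm h)$ satisfies property 2; call it $x^\star$.

Let $d_\nu$ be the dimension of the polynomial space in Fact 2, and fix an integer $N>9(2+(\nu+1)d_\nu)$. Put $J=\lfloor h/r\rfloor$. For $0\le j<J$ and $1\le i\le N$, put $t_{j,i}=(j+i/N)r$. Let $Z$ consist of the origin and the points $(t_{j,i},\psi(t_{j,i}))$. Property 1 holds.

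*An unlikely event.* Consider the rectangles
$$Q_{j,l}=[jr,(j+1)r]\times[lr,(l+2)r],\qquad0\le j<J,\quad l\in\mathbb Z,\quad|l|\le h/r+1 .$$
They lie in the disc of radius $5h$ about the origin. For each rectangle, fix an $r^{\nu+1}$-net, in the supremum norm on that rectangle, of the polynomials from Fact 2 whose norm is at most 2. The net can be chosen with $O(r^{-(\nu+1)d_\nu})$ elements.

For each triple $(j,l,P)$ with $P$ in the net of $Q_{j,l}$, let $y_i$ minimize $|P(t_{j,i},\cdot)|$ on $[lr,(l+2)r]$. Let $\mathcal B$ be the event that some triple satisfies
$$|f(t_{j,i},y_i)-f(0)|\le r^{\nu+1/9}\quad\text{for all }i\le N.\tag{13}$$
For a fixed triple, these $N$ points and the origin are deterministic and $r/N$-separated. Successive conditioning and Fact 3 bound the probability of (13) by $(CN^\nu r^{1/9})^N$. There are $O(r^{-2-(\nu+1)d_\nu})$ triples, so $\mathbb P(\mathcal B)\to0$.

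*Property 3.* Let $\phi$ be as in property 3, and suppose that $|\partial_2\phi|\ge h^\alpha$ throughout the disc. We show that $\mathcal B$ then occurs.

Since $|\psi'|\le1$, the arc over each $[jr,(j+1)r]$ lies in some rectangle $Q_{j,l(j)}$. These $J$ rectangles have disjoint interiors, so one of them, $Q$, has $|\phi|_{\nu+1,Q}\le CJ^{-1/2}$. By Fact 2 and $|\phi|\le1$, some $P$ in its net satisfies
$$\sup_Q|\phi-P|\le\varepsilon:=Cr^{\nu+3/8},$$
and we may assume $\varepsilon\ge r^{\nu+1/2}$. For the corresponding triple,
$$|P(t_{j,i},y_i)|\le|P(t_{j,i},\psi(t_{j,i}))|\le2\varepsilon,$$
so $|\phi(t_{j,i},y_i)|\le3\varepsilon$. The mean value theorem now gives
$$|y_i-\psi(t_{j,i})|\le4\varepsilon/h^\alpha\le Cr^{\nu+1/8}.$$
The path $f$ is Lipschitz on $[-1,1]^2$. So (13) holds once $r$ is below a positive bound that depends on $f$ but not on $\phi$.

Hence, outside $\mathcal B$, we have $|\partial_2\phi|<h^\alpha$ somewhere in the disc. By Fact 1, $|\partial_2\phi|\le Ch^\alpha$ on the whole disc. Thus $|\phi(x^\star)|\le|\phi(0)|+Ch^{1+\alpha}$, and $|\phi(0)|\le r^{\nu+1/2}\le h^{1+\alpha}$. ∎

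**The instance.** Put $r=T^{-1/(4\nu+7)}$ and $c_\nu=\alpha/(8(4\nu+7))$, so that $T^{c_\nu}=h^{-\alpha/2}$. Each round offers an ungrouped safe arm with context $0$ and reward $0$. It also offers a client arm with reward $1$, which forms its own group with $v_G$ the identity. The super arms are the two singletons. TCGP-UCB therefore selects the client arm exactly when its index for $f_2$ reaches the threshold.

The client contexts are fixed in advance, in two phases.

- *Phase 1.* Each point of the grid $r^{\nu+2}\mathbb Z^2\cap[-1,1]^2$ is offered $n_0=\lceil r^{-2\nu-2}\rceil$ times. This takes $O(r^{-4\nu-6})=o(T)$ rounds.
- *Phase 2.* The remaining rounds cycle through the four points $(\pm h,0),(0,\pm h)$.

On the event of Lemma 5, let $Z'$ contain a nearest grid point to each point of $Z$. In Phase 1, the threshold is $-T$ on $Z'$ and $T$ elsewhere. In Phase 2, it is $f(x^\star)$ at $x^\star$ and $T$ elsewhere. Off that event, all thresholds are $T$.

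**The trajectory.** Consider the sequence of selections that takes the client arm exactly at the points of $Z'$ in Phase 1, and the safe arm otherwise. It depends only on $f$. We show that TCGP-UCB follows it with probability tending to one.

Along this sequence, let $x_i$ and $y_i$, for $i<t$, be the past contexts and observations. The GP formulas give a mean $\mu_t(x)=\sum_iw_iy_i$, with weights depending on $x$ and the $x_i$, and a variance
$$\sigma_t(x)^2=\Big\|k(x,\cdot)-\sum_iw_ik(x_i,\cdot)\Big\|^2_{\mathcal H}+\|w\|^2=\sup\Big\{\phi(x)^2:\|\phi\|^2_{\mathcal H}+\sum_i\phi(x_i)^2\le1\Big\}.\tag{14}$$
Write $y_i=f(0)+b_i+\eta_i$, and let $L_f$ be the Lipschitz constant of $f$ on $[-1,1]^2$. Safe selections have $b_i=0$, so
$$\|b\|^2\le|Z|\,n_0L_f^2r^{2\nu+4}\le CL_f^2r .$$
Fix a smooth compactly supported function $\chi$ equal to one on $[-1,1]^2$. Applying the first expression in (14) to $f(0)\chi$ gives
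$$|\mu_t(x)-f(0)|\le\sigma_t(x)\big(|f(0)|\,\|\chi\|_{\mathcal H}+\|b\|\big)+\Big|\sum_iw_i\eta_i\Big| .$$
Given $f$, the last sum is a centered Gaussian with variance at most $\sigma_t(x)^2$. By a union bound, with probability tending to one,
$$|\mu_t(x)-f(0)|\le\sigma_t(x)\log T$$
at the client context $x$ of every round. Since $\sigma_t\le1$ and $c_\nu<1$, all these indices lie in $(-T,T)$ with probability tending to one. The algorithm then agrees with the sequence whenever the threshold is $\pm T$.

It remains to check $x^\star$ in Phase 2. Any $\phi$ in the supremum in (14) then satisfies $|\phi|\le n_0^{-1/2}\le r^{\nu+1}$ on $Z'$. By Fact 1, $|\phi|\le r^{\nu+1}+Cr^{\nu+2}\le r^{\nu+1/2}$ on $Z$. Lemma 5 gives $\sigma_t(x^\star)\le Ch^{1+\alpha}$. The index at $x^\star$ is therefore at most
$$f(0)+Ch^{1+\alpha}\big(\log T+h^{-\alpha/2}\big)=f(0)+o(h).$$
By property 2 of Lemma 5, this is below the threshold $f(x^\star)$ with probability tending to one. Induction on $t$ shows that TCGP-UCB follows the stated sequence.

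With probability tending to one, $\sup_{[-1,1]^2}|f|<T$, so no selection violates its threshold and no $r_t$ is negative. The client arm at $x^\star$ meets its threshold, is offered in $(1/4-o(1))T$ rounds of Phase 2, and is rejected in each of them. Each rejection has $r_t=1$. Hence $\mathbb P(R_s\ge T/5)\to1$. ∎
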